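# Sparsifying convexifications of box quadratic programs: tight bounds on the number of product variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex quadratic reformulations that reach the "Shor plus RLT" bound of a box quadratic program in $n$ variables use up to $n(n-1)/2$ product variables. We determine how many are needed when the objective is underestimated by a maximum of $p$ convex quadrics. Let $\Delta$ be the largest error of a quadric at the center of the box it was built for. For quadrics that attain the semidefinite bound, $\Delta$ is at most three times the range of the objective. We show that $O(\min\{n^2,np/\varepsilon^2\})$ products keep the lower bound within $\varepsilon\Delta$ on all sub-boxes simultaneously. For small $\varepsilon$ and large $n$ this order is optimal in the worst case, even with products of arbitrary linear forms and new quadrics at every node. We then consider branch-and-bound on boxes, at a small fixed tolerance relative to the range. It suffices to use $O(n)$ products per node, changed $O(1)$ times per branch, to follow the semidefinite bound through any tree. The changes cannot be avoided: on some instances this scheme needs $2^{O(\sqrt n)}$ nodes, while every fixed set of $o(n^2)$ products $x_ix_j$ needs $2^{\Omega(n)}$.

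**Keywords:** Quadratic programming, piecewise-quadratic underestimator, McCormick inequalities, sparsification, branch-and-bound

## 1 Introduction and literature review

We study the size of the relaxations used to solve the non-convex program

$$(QBP)\qquad \min\ \{\,f(x)\equiv\langle Q,xx^\top\rangle+c^\top x\ :\ x\in[0,1]^n\,\},$$

where $Q$ is symmetric. A spatial branch-and-bound covers the cube by boxes $B=[\ell,u]$ and bounds $f$ from below on each of them. We write $\rho=\max f-\min f$ for the range of $f$ on the cube. All our notions are invariant under rescaling the variables and adding a constant to $f$, and we use both operations freely.

### 1.1 Relaxations and sparsification methods from the literature

#### 1.1.1 Semidefinite and convex quadratic relaxations

The *slacks* of $B$ are the functions $x_i-\ell_i$ and $u_i-x_i$. Linearizing a quadratic function means replacing each $x_ix_j$ by a variable $Y_{ij}$. The McCormick set $\mathcal M(B)$ consists of the pairs $(x,Y)$ with $x\in B$ for which every linearized product of two slacks is non-negative [2]. The "Shor plus RLT" bound [3] is

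$$SDP(B)=\min\{\langle Q,Y\rangle+c^\top x:\ (x,Y)\in\mathcal M(B),\ Y\succeq xx^\top\}.$$

Each matrix $S\succeq0$ defines a convex *quadric* and a cheaper bound:

$$f_S(x,Y)=\langle S,xx^\top\rangle+c^\top x+\langle Q-S,Y\rangle,\qquad v_S(B)=\min_{\mathcal M(B)}f_S .$$

We have $v_S(B)\le SDP(B)$. On a box with positive widths, equality holds for some $S$, which we call *optimal for $B$*. Method MIQCR [4, 5] computes an optimal quadric at the root and keeps it in the whole tree.

Lambert and Porumbel [1] take the maximum of $p$ quadrics, generated at the nodes, in order to approach $SDP(B)$ at every node. They report that solving these convex programs dominates their running time. The programs have a variable and four inequalities for each pair of indices. We ask how many of these pairs are needed.

#### 1.1.2 Smaller formulations

If $Q-S$ is diagonal, no off-diagonal product is needed [6, 7], but the off-diagonal McCormick inequalities are then lost. The bound on one given box can be stored compactly by aggregating constraints with their dual multipliers [8, 9]. This does not preserve the way the dense model tightens on sub-boxes. Sparse linear cuts for the semidefinite cone are studied in [10].

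Our tools come from graph sparsification. Sampling edges preserves all cuts [11], and $O(n/\varepsilon^2)$ edges preserve the whole Laplacian form [12]. That order is necessary already for cuts [14]. The closest earlier result is due to de Carli Silva, Harvey and Sato [13], who sparsify sums of positive semidefinite matrices and obtain sparse near-optimal solutions of covering semidefinite programs. Their method can be adapted to one quadric on one box. It does not address all boxes at once, or several quadrics that share the variables $Y$.

### 1.2 Our contributions

Our main result is that the worst-case number of products needed to reproduce a convexification with $p$ quadrics, on all boxes and with additive loss $\varepsilon\Delta$, is

$$\Theta\big(\min\{n^2,\ np/\varepsilon^2\}\big)$$

for small $\varepsilon$ and large $n$ (Theorems 1 and 3). The scale $\Delta$ is defined in Section 2, and $\Delta\le3\rho$ for optimal quadrics.

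For $p=1$, this gives a version of MIQCR with $O(n/\varepsilon^2)$ products that loses at most $\varepsilon\rho$ at every node, however dense $Q$ is. Its root bound can also be reached without solving the dense semidefinite program (Theorem 2). For $p=n$, it shows that the goal of [1] is more expensive: a fixed set of products that stays within a small constant times $\rho$ of $SDP(B)$ on all boxes may need $\Omega(n^2)$ elements.

The two lower bounds have counterparts for tree size. Changing the products $O(1/\varepsilon)$ times per branch lets $O(n/\varepsilon^2)$ products follow $SDP(B)$ through any tree (Corollary 2). At a small fixed tolerance, the tree can become exponential if the number of products $x_ix_j$ is lowered by a constant factor (Theorem 4), or if a set of $o(n^2)$ of them is fixed in advance (Theorem 5).

Section 2 defines the sparse relaxations and Section 3 constructs them. Section 4 proves the matching lower bound. Section 5 treats branch-and-bound. All implicit constants are absolute.

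## 2 A family of sparse relaxations

A *pool* is a list $\mathcal K=\{(S_k,B_k)\}_{k=1}^p$, where $S_k\succeq0$ and $B_k$ is a box with positive widths $\omega^k_1,\dots,\omega^k_n$. Quadric $k$ is *available* on each box $B\subseteq B_k$. This covers global cuts, for which $B_k$ is the cube, and cuts inherited from a node. On a box with at least one available quadric, put

$$v_{\mathcal K}(B)=\min_{(x,Y)\in\mathcal M(B)}\ \max_{k\text{ available}}f_{S_k}(x,Y).$$

Let $R_k=Q-S_k$, so that $f_{S_k}(x,Y)=f(x)-\langle R_k,xx^\top-Y\rangle$. The pool *uses* the product $x_ix_j$, $i<j$, if $(R_k)_{ij}\neq0$ for some $k$. Unused variables $Y_{ij}$ can be deleted along with their inequalities. The $n$ squares are not counted. We set

$$\Delta(\mathcal K)=\max_k\ \tfrac14\sum_{i,j}|(R_k)_{ij}|\,\omega_i^k\omega_j^k .$$

Our lower bounds apply to a wider family. Let $\mathcal P$ be a set of products $(a^\top x)(a'^\top x)$ of arbitrary linear forms. The exact ranges of the two forms on $B$ give four McCormick inequalities for each product. Each has the form $\Lambda\Lambda'\ge0$, where $\Lambda$ and $\Lambda'$ are non-negative combinations of slacks whose coefficients do not depend on $B$.

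Let $SDP_{\mathcal P}(B)$ be the minimum of $\langle Q,Y\rangle+c^\top x$ subject to $x\in B$, $Y\succeq xx^\top$, and the linearized McCormick inequalities of $\mathcal P$ and of the squares. Since $f_S(x,Y)\le\langle Q,Y\rangle+c^\top x$ when $Y\succeq xx^\top$, no set of convex quadrics built on these products gives a better bound.

We describe feasible points by random vectors. The condition $Y\succeq xx^\top$ means that $x=\mathbb EV$ and $Y=\mathbb EVV^\top$ for some random vector $V$, *which need not take its values in $B$*. The linearization of a quadratic $h$ is then $\mathbb Eh(V)$.

Write $\|Z\|_\square=\max\{s^\top Zt:s,t\in\{-1,1\}^n\}$. The next lemma is Grothendieck's inequality and its factorization form, with the constant rounded up to 2 (see [15, 16]).

**Lemma 1.** *Let $Z$ be a real square matrix.*

*(a) For vectors $g_i,g_j'$ of norm at most 1 in a Hilbert space, $|\sum_{i,j}Z_{ij}\langle g_i,g_j'\rangle|\le2\|Z\|_\square$.*

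*(b) If $Z$ is symmetric, some diagonal $D\succeq0$ satisfies $Z\preceq D$ and $\operatorname{tr}D\le2\|Z\|_\square$.*

The following observation lets us handle all boxes at once. We denote entrywise positive and negative parts by $R^+$ and $R^-$.

**Lemma 2.** *Let $x\in B$ and define $G(R)=\max\{\langle R,xx^\top-Y\rangle:(x,Y)\in\mathcal M(B)\}$ for symmetric $R$. There are vectors $g_i,g_i'$ of norm at most $(u_i-\ell_i)/2$, independent of $R$, such that*

$$G(R)=\sum_{i,j}R^+_{ij}\langle g_i,g_j'\rangle+\sum_{i,j}R^-_{ij}\langle g_i,g_j\rangle .$$

*At the center of $B$, $G(R)=\frac14\sum_{i,j}|R_{ij}|(u_i-\ell_i)(u_j-\ell_j)$.*

*Proof.* With $\alpha=x-\ell$ and $\beta=u-x$, the McCormick inequalities read

$$-\min(\alpha_i\beta_j,\beta_i\alpha_j)\le x_ix_j-Y_{ij}\le\min(\alpha_i\alpha_j,\beta_i\beta_j).$$

Each entry can be optimized separately, which gives the value at the center. For $s,t\ge0$, let $g(s,t)=t\,\mathbf 1_{[0,s/t]}\in L^2(\mathbb R)$, with $g(s,0)=0$. Then $\langle g(s,t),g(s',t')\rangle=\min(st',s't)$, and $\|g(s,t)\|^2=st\le(s+t)^2/4$. Take $g_i=g(\alpha_i,\beta_i)$ and $g'_i=g(\beta_i,\alpha_i)$. ∎

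Thus $\Delta(\mathcal K)$ is the largest error of a quadric at the center of its own box.

**Proposition 1.** *Let $B$ have positive widths and center $x^\circ$. Then $f(x^\circ)-SDP(B)\le3\rho$. If each $S_k$ is optimal for $B_k$, then $\Delta(\mathcal K)\le3\rho$.*

*Proof.* Rescale $B$ to $[-1,1]^n$ and write $f(s)=f(0)+h^\top s+q(s)$, with $q(s)=s^\top As$. Since $2h^\top s=f(s)-f(-s)$, we have $\|h\|_1\le\rho/2$. Since $q(s)+f(0)$ is the average of $f(s)$ and $f(-s)$, two values of $q$ on the box differ by at most $\rho$. The identity $s^\top At=q(\frac{s+t}2)-q(\frac{s-t}2)$ then gives $\|A\|_\square\le\rho$.

A feasible $V$ has $\mathbb EV_i^2\le1$, so Lemma 1(a) gives $\mathbb Ef(V)\ge f(0)-\rho/2-2\rho$. For the second claim, $v_S(B)\le f(x^\circ)-G(Q-S)$, where $G$ is taken at $x^\circ$. ∎

## 3 Two algorithms for computing a sparse convexification

### 3.1 Sparsifying a given pool

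The quadrics cannot be treated one at a time. They share the variables $Y$, and the pool gains strength from cancellations between the matrices $R_k$. We therefore give all of them the same random weights. Below, $\circ$ is the entrywise product and $C$ is a large absolute constant.

> **Algorithm 1.** Input: a pool $\mathcal K$ and $\varepsilon\in(0,1)$.
>
> 1. Set $m=\lceil Cnp/\varepsilon^2\rceil$. If $m\ge n^2$, return $\mathcal K$.
> 2. For $i<j$, set $\mu_{ij}=\sum_k|(R_k)_{ij}|\omega_i^k\omega_j^k$. Let $W=\sum_{i<j}\mu_{ij}$. If $W=0$, return $\mathcal K$.
> 3. Draw $m$ independent pairs with probabilities $\mu_{ij}/W$. If $\{i,j\}$ is drawn $N_{ij}\ge1$ times, set $\kappa_{ij}=\kappa_{ji}=N_{ij}W/(m\mu_{ij})$. Set the other off-diagonal entries of $\kappa$ to 0 and its diagonal to 1.
> 4. For each $k$, find a diagonal $D_k\succeq0$ that minimizes $\sum_i(D_k)_{ii}(\omega^k_i)^2$ subject to $D_k\succeq\kappa\circ R_k-R_k$.
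> 5. Return $\tilde{\mathcal K}=\{(\tilde S_k,B_k)\}$, where $\tilde S_k=Q-\kappa\circ R_k+D_k$.

Step 4 ensures $\tilde S_k\succeq S_k\succeq0$, so the output is always a valid convexification.

**Theorem 1.** *The pool $\tilde{\mathcal K}$ uses $O(\min\{n^2,np/\varepsilon^2\})$ products. With probability at least $1-e^{-n}$, the following holds for every box $B$ with an available quadric. For each $(x,\tilde Y)\in\mathcal M(B)$ there is $(x,Y)\in\mathcal M(B)$ with*

$$f_{S_k}(x,Y)\le f_{\tilde S_k}(x,\tilde Y)+\varepsilon\Delta(\mathcal K)\quad\text{for all available }k.$$

*In particular, $v_{\tilde{\mathcal K}}(B)\ge v_{\mathcal K}(B)-\varepsilon\Delta(\mathcal K)$.*

*Proof.* We may assume that Step 3 is reached, so that $p\le\varepsilon^2n$. Put $\Delta=\Delta(\mathcal K)$ and $\eta=\varepsilon/12$. For a non-empty $I\subseteq\{1,\dots,p\}$ and a probability vector $\lambda$ on $I$, define

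$$\omega^I_i=\min_{k\in I}\omega_i^k,\qquad R(\lambda)=\sum_k\lambda_kR_k,\qquad Z^\pm_{ij}(I,\lambda)=(\kappa_{ij}-1)R(\lambda)^\pm_{ij}\,\omega_i^I\omega_j^I .$$

The proof has three steps: (i) we bound all these matrices, (ii) we bound the cost of restoring convexity, and (iii) we pass to an arbitrary box.

(i) Fix $I$, $\lambda$, a sign, and $s,t\in\{-1,1\}^n$. Then $s^\top Z^\pm t=\sum_{i<j}(\kappa_{ij}-1)h_{ij}$, where $|h_{ij}|\le2\mu_{ij}$ and $\sum_{i<j}|h_{ij}|\le4\Delta$. This is the deviation from its mean of an average of $m$ independent copies of $\zeta=Wh_{ij}/\mu_{ij}$. Since $W\le2p\Delta$, we have $|\zeta|\le4p\Delta$ and $\mathbb E\zeta^2\le16p\Delta^2$. Bernstein's inequality gives

$$\Pr\big(|s^\top Z^\pm t|>\eta\Delta\big)\le2\exp\big(-m\eta^2/(38p)\big).$$

For each $I$, choose an $\eta$-net of the simplex in the 1-norm that contains the vertices and has at most $(3/\eta)^p+p$ points. As $p\le\varepsilon^2n$, there are $e^{O(n)}$ choices of $I$, net point, sign, $s$ and $t$. For $C$ large, with probability at least $1-e^{-n}$, we thus have $\|Z^\pm(I,\lambda)\|_\square\le\eta\Delta$ at all net points. Assume this from now on.

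Taking a vertex for $\lambda$ and $s=t=\mathbf 1$ gives $\sum_{i,j}(\kappa_{ij}+1)|(R_k)_{ij}|\omega^I_i\omega_j^I\le8\Delta+2\eta\Delta\le10\Delta$ for $k\in I$. Moving $\lambda$ to its nearest net point therefore changes $Z^\pm$ by at most $10\eta\Delta$ in entrywise 1-norm. Hence

$$\|Z^\pm(I,\lambda)\|_\square\le11\eta\Delta\quad\text{for all }I\text{ and }\lambda.\tag{1}$$

(ii) For $I=\{k\}$, the matrix $Z^+-Z^-$ is $\kappa\circ R_k-R_k$ with rows and columns scaled by $\omega^k$. Its norm is at most $2\eta\Delta$. By Lemma 1(b),

$$\sum_i(D_k)_{ii}(\omega_i^k)^2\le4\eta\Delta.\tag{2}$$

(iii) Fix $B$ and $(x,\tilde Y)\in\mathcal M(B)$, and let $I$ be the set of available indices. The widths of $B$ are at most $\omega^I$. Lemma 2, Lemma 1(a) and (1) give

$$G(\kappa\circ R(\lambda))-G(R(\lambda))\le\tfrac24\big(\|Z^+\|_\square+\|Z^-\|_\square\big)\le11\eta\Delta .$$

By Lemma 2 and (2), $G(-D_k)\le\eta\Delta$ for $k\in I$. Since $G$ is sublinear, the matrix $\tilde R(\lambda)=\sum_k\lambda_k(Q-\tilde S_k)$ satisfies $G(\tilde R(\lambda))\le G(R(\lambda))+\varepsilon\Delta$. Finally, the minimax theorem gives

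$$\min_Y\max_{k\in I}\big[f_{S_k}(x,Y)-f_{\tilde S_k}(x,\tilde Y)\big]=\max_\lambda\big[\langle\tilde R(\lambda),xx^\top-\tilde Y\rangle-G(R(\lambda))\big]\le\varepsilon\Delta ,$$

where $Y$ ranges over the matrices with $(x,Y)\in\mathcal M(B)$. ∎

Together with Proposition 1, the case $p=1$ gives the following.

**Corollary 1.** *Let $S^*$ be optimal for the cube, as in MIQCR. For every $\varepsilon\in(0,1)$ there is a quadric $\tilde S$ using $O(n/\varepsilon^2)$ products such that $v_{\tilde S}(B)\ge v_{S^*}(B)-\varepsilon\rho$ on every box $B$.*

The proof of Theorem 1 does not use that the $R_k$ come from the same $Q$. It also applies to $p$ convexified quadratic constraints, each of which is then relaxed by at most $\varepsilon\Delta$.

### 3.2 Avoiding the dense semidefinite program

Computing $S^*$ requires a program with $\Theta(n^2)$ inequalities. The next algorithm solves only sparse programs. It follows Clarkson's scheme of sampling and reweighting constraints [17], with multiplicative weights [18]. Rescale $B$ to the cube, and let $g_j(x,Y)\ge0$, for $j=1,\dots,J\le2n^2$, be the linearized products of slacks of distinct variables.

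> **Algorithm 2.** Input: a box $B$ with positive widths and $\varepsilon\in(0,1)$.
>
> 1. Set $\eta=\varepsilon/72$, $m=\lceil Cn/\eta^2\rceil$ and $T=\lceil\eta^{-2}\ln(2n^2)\rceil$. If $m\ge n^2$, return all products. Let $\pi_1$ be uniform on $\{1,\dots,J\}$.
> 2. For $t=1,\dots,T$:
>    - draw $m$ independent inequalities from $\pi_t$, and let $E_t$ be the set of their products;
>    - compute an optimal solution $z_t=(x_t,Y_t)$ of $SDP_{E_t}(B)$;
>    - set $\pi_{t+1}(j)\propto\pi_t(j)\exp(-\eta g_j(z_t))$.
> 3. Return the set $E=E_t$ with the largest bound.

**Theorem 2.** *Algorithm 2 solves $O(\varepsilon^{-2}\log n)$ semidefinite programs, each with $O(n/\varepsilon^2)$ inequalities. With probability at least $1-e^{-n}$, $SDP_E(B)\ge SDP(B)-\varepsilon\rho$. Moreover, some quadric $S$ using only products in $E$ has $v_S(B)\ge SDP_E(B)$.*

*Proof.* (i) Let $\mathcal S$ be the feasible set of $SDP_\emptyset(B)$. On $\mathcal S$, each of the $2n$ slacks has second moment at most 1. So each $g_j$ is an inner product of two of $2n$ vectors of norm at most 1.

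Fix a sample $j_1,\dots,j_m$ and take independent random signs $\sigma_r$. By Lemma 1(a), $\sup_{\mathcal S}|\sum_r\sigma_rg_{j_r}|$ is at most twice the largest of $2^{4n}$ sums of $m$ independent signs. Its expectation is therefore $O(\sqrt{nm})$. The symmetrization and contraction inequalities [19], applied with the 1-Lipschitz map $g\mapsto g^-$, give

$$\mathbb E\sup_{z\in\mathcal S}\Big|\sum_j\pi_t(j)g_j(z)^--\frac1m\sum_rg_{j_r}(z)^-\Big|\le\frac4m\,\mathbb E\sup_{z\in\mathcal S}\Big|\sum_r\sigma_rg_{j_r}(z)\Big|=O(\sqrt{n/m}).$$

Changing one draw changes the supremum on the left by at most $1/m$. For $C$ large, the bounded differences inequality shows that it exceeds $\eta$ with probability at most $e^{-m\eta^2/2}$. This is at most $e^{-n}/T$, because $m<n^2$ implies $T=O(n\log n)$. The point $z_t$ satisfies its sample. So with probability at least $1-e^{-n}$, we have $\sum_j\pi_t(j)g_j(z_t)\ge-\eta$ for all $t$.

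(ii) Since $e^s\le1+s+s^2$ for $|s|\le1$, the sum $\sum_j\exp(-\eta\sum_{r\le t}g_j(z_r))$ grows by a factor of at most $e^{2\eta^2}$ per round. The average $\bar z$ of the $z_t$ therefore satisfies $g_j(\bar z)\ge-2\eta-\ln J/(\eta T)\ge-3\eta$ for all $j$.

The point $z^\circ=(x^\circ,x^\circ x^{\circ\top})$ lies in $\mathcal S$ and has $g_j(z^\circ)=1/4$. Hence $(1-12\eta)\bar z+12\eta z^\circ$ is feasible for $SDP(B)$. If $\bar v\le SDP_E(B)$ is the value of $\bar z$, then

$$f(x^\circ)-\bar v\le\frac{f(x^\circ)-SDP(B)}{1-12\eta}\le(1+24\eta)\big(f(x^\circ)-SDP(B)\big).$$

Proposition 1 gives $\bar v\ge SDP(B)-72\eta\rho$.

(iii) Dualize the convex constraint $xx^\top-Y\preceq0$ in $SDP_E(B)$. It holds strictly at the feasible point $(x^\circ,x^\circ x^{\circ\top}+I_n/8)$. So there is $S\succeq0$ such that the minimum of $f_S$ under the remaining constraints equals $SDP_E(B)$. The off-diagonal $Y_{ij}$ outside $E$ are then free, which forces $(Q-S)_{ij}=0$ for them. ∎

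## 4 A matching lower bound

We need an instance on which different boxes call for disjoint sets of products. Adding up $p$ unrelated objectives would multiply the scale by $p$. Instead, we use a Fourier transform to build a switch whose range does not depend on the number of its positions.

### 4.1 A switch operated by fixing variables

Let $\Gamma=\mathbb F_2^\nu$ and $N=|\Gamma|$, and let $H$ be the orthogonal matrix with entries $H_{ji}=(-1)^{i\cdot j}/\sqrt N$. Let $U,U'\in\mathbb R^\Gamma$ be affine functions of some variables, and let $\mu$ be a constant. Put

$$\xi=H(U-\mu\mathbf 1),\qquad\xi'=H(U'-\mu\mathbf 1),\qquad\tau_j^\pm=\xi_j\pm\xi'_j .$$

For each *gate* $(j,\pm)$, introduce variables $w_j^\pm,z_j^\pm\in[-4,4]$. Omitting gate indices, define

$$F=\sum_{\text{gates}}\big[(\tau-w)^2+(w-z)^2\big]-\tfrac12\|\xi\|^2-\tfrac12\|\xi'\|^2+\mu\sum_i(U_i+U_i')-N\mu^2 .$$

For a *shift* $a\in\Gamma$, call the gate $(j,\pm)$ *closed* if its sign is $(-1)^{a\cdot j}$, and *open* otherwise.

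**Lemma 3.** *For every shift $a$,*

$$F=g_a+\sum_iU_iU'_{i+a}+\sum_{\rm closed}z(z-2w),\tag{3}$$

*where $g_a$ is a sum of squares of affine functions. Both $g_a$ and the last sum vanish when*

$$w=\tau/2,\ z=0\ \text{ on closed gates},\qquad w=z=\tau\ \text{ on open gates}.\tag{4}$$

*Proof.* On closed gates, use $(\tau-w)^2+(w-z)^2=2(w-\tau/2)^2+\tau^2/2+z(z-2w)$. Orthogonality of characters gives

$$\tfrac12\sum_{\rm closed}\tau^2=\tfrac12\|\xi\|^2+\tfrac12\|\xi'\|^2+\sum_i(U_i-\mu)(U'_{i+a}-\mu).$$

This proves (3) with $g_a=\sum_{\rm closed}2(w-\tau/2)^2+\sum_{\rm open}[(\tau-w)^2+(w-z)^2]$. ∎

**Lemma 4.** *Suppose that the $U_i$ are pairwise uncorrelated random variables with mean $\mu$ and variance at most $1/4$, and likewise the $U_i'$. Then each $\tau$ has mean 0 and standard deviation at most 1. For $|\gamma|\le1$, we have $\mathbb E[(4+\gamma\tau)\Lambda]\ge0$ whenever the standard deviation of $\Lambda$ is at most $4\,\mathbb E\Lambda$.*

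*Proof.* The rows of $H$ are unit vectors, so $\xi_j$ and $\xi_j'$ have mean 0 and variance at most $1/4$. The last claim follows by applying Cauchy–Schwarz to the covariance. ∎

In our applications, every non-constant slack of a gate variable has the form $4+\gamma\tau$. Every other slack is a non-negative constant, or has mean at least $1/4$ and standard deviation at most $1/2$. Thus all slack products involving a gate variable will have non-negative expectation.

### 4.2 Each quadric needs its own products

**Theorem 3.** *There are constants $c_0,\varepsilon_0>0$ and $n_0$ such that the following holds for all $n\ge n_0$, $p\ge1$ and $0<\varepsilon\le\varepsilon_0$. There are an instance of $(QBP)$ and a pool $\mathcal K$ of $p$ quadrics, all available on the whole cube, with this property. For every set $\mathcal P$ of at most $c_0\min\{n^2,np/\varepsilon^2\}$ products of arbitrary linear forms, some box $B$ satisfies*

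$$SDP_{\mathcal P}(B)<v_{\mathcal K}(B)-\varepsilon\max\{\Delta(\mathcal K),\rho\}.$$

*Proof.* We (i) define the instance, (ii) choose a box on which $\mathcal P$ controls few pairs, (iii) build a random vector, (iv) check that it is feasible, and (v) fix the parameters.

(i) Let $b$ be even. For $i\in\Gamma$ and $1\le r\le b$, take *base variables* $y_{ir},y'_{ir}$ and *controls* $t_{ir},t'_{ir}$, all in $[0,1]$. Use the switch with

$$U_i=\frac1b\sum_r(y_{ir}-t_{ir}),\qquad U'_i=\frac1b\sum_r(y'_{ir}-t'_{ir}),\qquad\mu=\frac18,$$

and let

$$f=F+\frac1b\sum_{i,r}\big[t_{ir}(1-y_{ir})+t'_{ir}(1-y'_{ir})\big].$$

There are $4Nb+4N\le6Nb$ variables. Choose $p'=\min(p,N)$ shifts. The pool consists of the quadratic parts $S_a$ of the corresponding functions $g_a$, repeated if $p>p'$. By (3), the quadratic coefficients of $f-g_a$ have total absolute value $O(N)$. Also $\rho=O(N)$, since $H$ is orthogonal. So $\max\{\Delta(\mathcal K),\rho\}\le C_1N$ for a constant $C_1$.

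A *test box* for $a$ fixes $z=0$ on the closed gates and fixes each control to 0 or 1. Call $y_{ir}$ and $y'_{i+a,s}$ *matched* under $a$, for all $i,r,s$. On a test box, $f-g_a$ is $b^{-2}$ times the sum over matched pairs of

$$(y-t)(y'-t')+t(1-y)+t'(1-y').$$

This term equals $yy'$ if $t=t'=0$, and $(1-y)(1-y')$ if exactly one control is 1. If both are 1, it equals $(1-y)(1-y')+(1-y)+(1-y')$. Products with a fixed variable are exact on $\mathcal M(B)$, so the linearization of $f-g_a$ is non-negative there. Hence $v_{\mathcal K}(B)\ge0$ on every test box of a chosen shift.

(ii) Let $m=|\mathcal P|$, and consider one of its $4m$ inequalities $\Lambda\Lambda'\ge0$. Let $\alpha$ and $\alpha'$ be the coefficient vectors of $\Lambda$ and $\Lambda'$ on the lower slacks of the base variables. Ignore the inequality if either vector is zero. Otherwise scale both to be probability vectors.

*Assign* the inequality to $a$ if $\alpha\otimes\alpha'$ gives mass more than $1/2$ to the ordered pairs matched under $a$. Different shifts match disjoint sets of pairs. So we can fix a chosen shift $a$ with at most $4m/p'$ assigned inequalities.

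Split each block of $b$ base variables into couples. Independently in each couple, *freeze* one variable at random. The test box $B$ sets the controls of frozen variables to 1 and the other controls to 0. Call a matched pair *live* if neither member is frozen. There are $Nb^2/4$ live pairs.

Call an inequality *dangerous* if $\alpha\otimes\alpha'$ gives mass more than $49/50$ to live pairs. A dangerous inequality is assigned to $a$, and both $\alpha$ and $\alpha'$ have frozen mass below $1/50$.

Sort the entries of $\alpha$ in decreasing order. Its *core* is the shortest initial segment of mass at least $9/10$. If the core has size $k$, the entries from the $k$-th onward are each at most $1/k$ and have total mass more than $1/10$. Let $X$ be their frozen mass. Applying $e^{-s}\le1-0.6s$ for $s\in[0,1]$ to each couple gives $\mathbb Ee^{-kX}\le e^{-0.03k}$. Hence

$$\Pr(X<1/50)\le e^{-k/100}.$$

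*Protect* a live pair if, for some dangerous inequality, one member lies in the core of $\alpha$ and the other in the core of $\alpha'$. An assigned inequality whose larger core has size $k$ protects at most $k^2e^{-k/100}=O(1)$ pairs in expectation. We fix a freezing for which the number $P$ of protected pairs is at most $C_2m/p'$, where $C_2$ is a constant.

(iii) Put $\theta=1/(800\sqrt b)$. Frozen variables equal the constant 1. For each $i$, let $A$ be the 0–1 matrix of protected pairs between the unfrozen variables $y_{ir}$ and $y'_{i+a,s}$. Take independent standard normal variables $\gamma,\gamma_s$, new for each $i$, and set

$$y_{ir}=\frac14+\sqrt{\tfrac1{16}+\theta}\ \gamma+\frac1{20\sqrt b}\sum_sA_{rs}\gamma_s,\qquad y'_{i+a,s}=\frac14-\sqrt{\tfrac1{16}+\theta}\ \gamma+\frac{\gamma_s}{20}.$$

For two base variables $v,v'$, possibly equal, we obtain:

| Pair | $\mathbb E[vv']$ |
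|---|---|
| live and protected | $\theta$ |
| live and unprotected | $-\theta$ |
| unfrozen, in the same block | in $[1/8,1/4]$ |
| any other unfrozen pair | $1/16$ |
| at least one frozen | at least $1/4$ |

For unfrozen variables, $\mathbb E[v(1-v')]=\frac14-\mathbb E[vv']\ge0$ and $\mathbb E[(1-v)(1-v')]=\frac12+\mathbb E[vv']\ge0$.

Exactly half of each block is unfrozen, so $U$ and $U'$ satisfy the assumptions of Lemma 4 with $\mu=1/8$. Define the gate variables by (4). The resulting vector $V$ has its mean in $B$. The only slack products with negative expectation are the products $vv'$ of unprotected live pairs. By Lemma 3,

$$\mathbb Ef(V)=\sum_i\mathbb E[U_iU'_{i+a}]=\frac\theta{b^2}\Big(2P-\frac{Nb^2}4\Big).\tag{5}$$

(iv) The ignored inequalities and those of the squares therefore hold. For each remaining inequality it suffices to show $\sum_{v,v'}\alpha_v\alpha'_{v'}\mathbb E[vv']\ge0$.

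If the inequality is not dangerous, this sum is at least $\frac1{50}\cdot\frac1{16}-\theta\ge0$. If it is dangerous, then $\mathbb E[vv']\ge\theta$ on the product of the two cores, which has mass at least $0.81$. Elsewhere $\mathbb E[vv']\ge-\theta$, so the sum is again non-negative. Thus $V$ is feasible for $SDP_{\mathcal P}(B)$.

(v) If $m\le p'Nb^2/(16C_2)$, then (5) gives

$$SDP_{\mathcal P}(B)\le-\theta N/8=-N/(6400\sqrt b).$$

Let $b$ be the largest even integer not exceeding $\min\{n/6,(12800\,C_1\varepsilon)^{-2}\}$. It is at least 2 for suitable $n_0$ and $\varepsilon_0$. Let $N$ be the largest power of two with $6Nb\le n$. Add dummy variables, fixed in $B$, to reach dimension $n$. The loss is then at least $2\varepsilon C_1N$. Finally, $Nb=\Theta(n)$ and $b=\Theta(\min\{n,\varepsilon^{-2}\})$, so $p'Nb^2=\Theta(\min\{n^2,np/\varepsilon^2\})$. ∎

Take $p=n$ and $\varepsilon=\varepsilon_0$, and recall that $SDP(B)\ge v_{\mathcal K}(B)$. On this instance, a fixed set of products that stays within $\varepsilon_0\rho$ of $SDP(B)$ on all boxes has $\Omega(n^2)$ elements.

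## 5 The spatial branch-and-bound with few products

A tree *closes at tolerance $\varepsilon$* if its leaves cover the cube and each has a bound of at least $\min f-\varepsilon\rho$. Our lower bounds hold for all covers by boxes, hence for every rule that branches on variables. They do not cover the removal of regions by optimality conditions.

### 5.1 Inheriting a sparse quadric

Passing cuts from a node to its descendants was tried in [1]. At a fixed tolerance, it comes with a guarantee.

**Corollary 2.** *Let $\varepsilon\in(0,1)$. In any branching tree of boxes with positive widths, each node $B$ can be given one quadric $S$, using $O(n/\varepsilon^2)$ products, with $v_S(B)\ge SDP(B)-\varepsilon\rho$. The quadric changes at most $10/\varepsilon$ times along any branch.*

*Proof.* Apply Theorem 2 at the root with accuracy $\varepsilon/2$. A child keeps its parent's quadric unless the required inequality fails, in which case we apply Theorem 2 again. The bound $v_S(B)$ does not decrease when $B$ shrinks, and each change raises it by more than $\varepsilon\rho/2$. By Proposition 1 it starts at $f(x^\circ)-4\rho$ or more, and it never exceeds $f(x^\circ)+\rho$. ∎

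The next two results show that the order $n/\varepsilon^2$ and the changes are both necessary.

### 5.2 Using too few products at each node

We now allow each node to choose its own set $E$ of products $x_ix_j$ and to use *every* valid inequality on them. More precisely, we impose $Y\succeq xx^\top$ and require $(x,(Y_{ii})_i,(Y_{ij})_{ij\in E})$ to lie in the convex hull of its true values on $B$.

**Theorem 4.** *Let $n=2b$ and $f=b^{-2}(\sum_{i\le b}x_i)(\sum_{j>b}x_j)$. Then $\rho=1$, and the dense McCormick relaxation is exact at the root. Let $n\le m\le n^2/32$ and $\theta=\sqrt{n/m}/104$. If each node uses the relaxation above with $|E|\le m$, every tree that closes at a tolerance $\varepsilon<\theta/16$ has at least $2^{\theta n/96}$ leaves.*

*Proof.* The first claims follow from $\min f=0$, $\max f=1$ and $Y_{ij}\ge0$. Put $k=\theta n/96$ and suppose there are fewer than $2^k$ leaves. Some leaf $B$ contains more than $2^{n-k}$ vertices of the cube, so fewer than $k$ of its intervals differ from $[0,1]$. Set those variables to constants in their intervals.

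View the set $E$ of this leaf as a graph. At most $b/4$ of the other variables have degree above $d=8m/b$; set them to 0. The remaining indices form sets $I$ and $J$ in the two halves, each of size at least $b/2$.

Let $\sigma$ equal 1 on $I$ and $-1$ on $J$. Let $T$ agree with $\sigma\sigma^\top$ on the diagonal and on $E$, and vanish elsewhere. The matrix $|T|=(T^2)^{1/2}$ has diagonal entries at most $\sqrt{d+1}$. Adding a diagonal matrix to $|T|/\sqrt{d+1}$ thus gives a correlation matrix $K\succeq|T|/\sqrt{d+1}$. Let $s$ be the sign vector of a centered Gaussian with covariance $K$. As in Nesterov's rounding argument [20],

$$M:=\mathbb E\,ss^\top=\tfrac2\pi\arcsin[K]\succeq\tfrac2\pi K,$$

where the arcsine is entrywise.

Define a random point of $B$ as follows. With probability $1/2$, take $x_I=(\mathbf 1+s_I)/2$ and $x_J=0$. Otherwise take $x_I=0$ and $x_J=(\mathbf 1+s_J)/2$. Conditioning on this choice, its covariance on $I\cup J$ satisfies

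$$\Sigma\succeq\tfrac18\operatorname{diag}(M_{II},M_{JJ})\succeq\tfrac1{16}M\succeq\frac{|T|}{8\pi\sqrt{d+1}}\succeq\theta|T|\succeq\theta T,$$

because $d+1\le17m/n$.

Add $\theta(\sigma\sigma^\top-T)$ to its second-moment matrix. The covariance stays positive semidefinite, and no entry on the diagonal or on $E$ changes. We obtain a feasible point with $Y_{ij}=0$ for the pairs of $I\times J$ in $E$, and $Y_{ij}=-\theta$ for the others. The constant variables contribute at most $3k/b$ to the objective. The bound at $B$ is therefore at most

$$-\theta\,\frac{b^2/4-m}{b^2}+\frac{3k}b\le-\frac\theta8+\frac\theta{16}<-\varepsilon ,$$

a contradiction. ∎

### 5.3 Fixing the products in advance

**Theorem 5.** *There are constants $\varepsilon_1,c_1>0$ and instances of $(QBP)$, for infinitely many $n$, with the following properties.*

*(a) Some tree with $2^{O(\sqrt n)}$ leaves closes at tolerance $\varepsilon_1$. Each of its nodes uses one quadric with $O(n)$ products, and the quadric changes $O(1)$ times per branch.*

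*(b) For every fixed set $E$ of at most $c_1n^2$ products $x_ix_j$, every tree that closes at tolerance $\varepsilon_1$ with the bounds $SDP_E$ has at least $2^{c_1n}$ leaves.*

We let $O(\sqrt n)$ variables operate the switch. For this we use the linearity test of Blum, Luby and Rubinfeld [21], in the form proved in [22]: for any $d:\mathbb F_2^h\to\mathbb F_2$, the fraction of pairs $(j,j')$ with $d_j+d_{j'}\neq d_{j+j'}$ is at least the relative Hamming distance from $d$ to the linear functions.

*Proof.* (i) *The instance.* Let $\Gamma=\Gamma_1\oplus\Gamma_2$ with $|\Gamma_1|=|\Gamma_2|=\sqrt N$. Use the switch with variables $U=y$ and $U'=y'$ in $[0,1]^\Gamma$ and with $\mu=1/4$. On each gate, substitute $z=z'-z''$ with $z',z''\in[0,8]$, and write $\zeta=z'+z''$.

Add controls $d_j\in[0,1]$ for $j\in\Gamma$. Those with $j\in\Gamma_1\cup\Gamma_2$ are *primary*. Form $3N$ *tests* $(j,j')$ by listing $\Gamma_1\times\Gamma_1$, $\Gamma_2\times\Gamma_2$ and $\Gamma_1\times\Gamma_2$. Each test has its own variable $e\in[0,1]$. Its penalty $\Pi$ is obtained by expanding $(d_j+d_{j'}+d_{j+j'}-2e)^2$ and replacing the square of each variable by the variable. For binary controls, $\min_e\Pi$ is 0 if their sum is even and 1 otherwise. Let

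$$f=F+8\sum_j\big[(1-d_j)\zeta_j^++d_j\zeta_j^-\big]+128\sum_{\rm tests}\Pi .$$

There are $n=12N$ variables. We have $\rho=O(N)$, and varying the $e$ at $d=0$ shows $\rho=\Omega(N)$.

For a shift $a$, let $d^a_j=a\cdot j\in\{0,1\}$. When $d=d^a$ and all penalties vanish, (3) shows that $f$ equals

$$f_a=g_a+\sum_iy_iy'_{i+a}+\sum_{\rm closed}\big[z^2+2z'(4-w)+2z''(4+w)\big].$$

This is a sum of squares and slack products. We realize (4) with $z'=z''=0$ on closed gates, and $z'=4+\tau/2$, $z''=4-\tau/2$ on open gates.

Take $a=0$, $y_{(i_1,i_2)}=(1+(-1)^{i_1\cdot i_2})/4$ and $y'=\frac12\mathbf 1-y$. Then $y_iy_i'=0$ and $|\xi_j|=|\xi_j'|=1/4$. So (4) gives a feasible point with $f=0$.

(ii) *A small tree.* First fix the primary controls to binary values, and let $V$ be feasible for $SDP$ on that box. Choose $a$ so that $d^a$ is a nearest linear function on each of $\Gamma_1$ and $\Gamma_2$, at relative distances $\delta_1$ and $\delta_2$. By the linearity test, the first two groups of tests have total expected penalty at least $N(\delta_1+\delta_2)$.

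For $j=j_1+j_2$ with $j_1\in\Gamma_1$ and $j_2\in\Gamma_2$, let $\hat d_j=d_{j_1}+d_{j_2}\bmod2$. Then $\hat d$ and $d^a$ differ in at most $N(\delta_1+\delta_2)$ places. For a bit $\beta$, read $|d_j-\beta|$ as the slack $d_j$ or $1-d_j$.

For the test $(j_1,j_2)$, the function $\Pi-|d_j-\hat d_j|$ is multilinear in at most two free variables and non-negative at their binary values. It is therefore a non-negative combination of slacks and slack products. Summing over all tests gives

$$\sum_{\rm tests}\mathbb E\Pi\ge\sum_j\mathbb E|d_j-d_j^a| .$$

Since $\zeta$ ranges over $[0,16]$, the McCormick inequalities give

$$8\,\mathbb E\big[(d_j-d_j^a)(\zeta_j^--\zeta_j^+)\big]\ge-128\,\mathbb E|d_j-d^a_j| .$$

Hence $\mathbb Ef\ge\mathbb Ef_a\ge0$.

The function $f$ is multilinear in the primary controls. Fixing them to fractional values gives a convex combination of the objectives just considered, so the semidefinite bound is still non-negative. In particular, $\min f=0$.

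Now bisect the primary controls down to intervals of length $\delta$. This gives at most $\delta^{-2\sqrt N}$ leaves. On a leaf, replace these controls by their lower endpoints. By the McCormick inequalities, the expectation of each monomial containing one of them changes by $O(\delta)$. These monomials have total absolute coefficient $O(N)$, so every leaf has $SDP(B)\ge-O(\delta N)$.

Choose $\varepsilon_1$ with $\varepsilon_1\rho<N/32$ for all $N$, and then a constant $\delta$ for which the leaf bounds are at least $-\varepsilon_1\rho/2$. Corollary 2 with accuracy $\varepsilon_1/2$ proves (a).

(iii) *A fixed set of products.* Let $|E|\le N^2/2$. For some shift $a$, at most $N/2$ of the products $y_iy'_{i+a}$ lie in $E$. Consider the face on which $d=d^a$ and the variables $e$ take the binary values that make all penalties vanish.

Choose the pairs $(y_i,y'_{i+a})$ independently, with means $1/4$ and variances $3/16$. Give a pair covariance $-1/16$ if its product lies in $E$, and $-3/16$ otherwise. Then $\mathbb E[y_iy'_{i+a}]$ is $0$ or $-1/8$ respectively, and all other slack products of these variables have non-negative expectation. Complete the vector by (4). By Lemma 4, the resulting $V$ is feasible for $SDP_E$ on the face, and $\mathbb Ef(V)\le-N/16$.

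Suppose that a tree has fewer than $2^k$ leaves, where $k\le N$. Some leaf $B$ contains more than a fraction $2^{-k}$ of the vertices of the face. Fewer than $k$ of the face's $8N$ free variables then have a reduced interval in $B$. Replace them in $V$ by constants from those intervals. The new vector $V'$ is feasible for $SDP_E(B)$, because a non-negative constant times a slack has non-negative expectation.

On the face, the Hessian of $f$ has operator norm $O(1)$, and its gradient at the origin has norm $O(\sqrt N)$. Moreover $\mathbb E\|V\|^2=O(N)$ and $\mathbb E\|V-V'\|^2=O(k)$. By Cauchy–Schwarz,

$$SDP_E(B)\le\mathbb Ef(V')\le-N/16+O(\sqrt{kN}).$$

If $k$ is a small enough constant times $N$, this is at most $-N/32<-\varepsilon_1\rho$. The tree does not close, which proves (b). ∎

## 6 Conclusions

A convexification with $p$ quadrics can be reproduced on all boxes, with loss $\varepsilon\Delta$, using $O(\min\{n^2,np/\varepsilon^2\})$ product variables, and this order is optimal in the worst case. At a small fixed tolerance, one optimal quadric therefore needs only linearly many products. Following the semidefinite bound through a whole tree may require either quadratically many products or products that change along the branches, and a constant number of changes per branch is enough.

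The errors are additive and measured against $\Delta$ or $\rho$, not against the remaining optimality gap. The savings occur only when $\varepsilon$ is well above $\sqrt{p/n}$, and the convex matrices $\tilde S_k$ may remain dense. We have not optimized the constants or tested the algorithms numerically. Theorem 3 covers products of arbitrary linear forms, and it remains open whether it extends to all linear extended formulations.

## References

[1] Lambert, A., Porumbel, D.: Using quadratic cuts to iteratively strengthen convexifications of box quadratic programs. Manuscript, Cedric-Cnam

[2] McCormick, G.P.: Computability of global solutions to factorable nonconvex programs: Part I. Math. Program. 10 (1976)

[3] Anstreicher, K.M.: Semidefinite programming versus the reformulation-linearization technique for nonconvex quadratically constrained quadratic programming. J. Global Optim. 43 (2009)

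[4] Billionnet, A., Elloumi, S., Lambert, A.: Exact quadratic convex reformulations of mixed-integer quadratically constrained problems. Math. Program. 158 (2016)

[5] Elloumi, S., Lambert, A.: Global solution of non-convex quadratically constrained quadratic programs. Optim. Methods Softw. 34 (2019)

[6] Dong, H.: Relaxing nonconvex quadratic functions by multiple adaptive diagonal perturbations. SIAM J. Optim. 26 (2016)

[7] Nohra, C.J., Raghunathan, A.U., Sahinidis, N.V.: SDP-quality bounds via convex quadratic relaxations for global optimization of mixed-integer quadratic programs. arXiv:2106.13721 (2021)

[8] Saxena, A., Bonami, P., Lee, J.: Convex relaxations of non-convex mixed integer quadratically constrained programs: projected formulations. Math. Program. 130 (2011)

[9] Adams, W.P., Forrester, R.J., Glover, F.W.: Comparisons and enhancement strategies for linearizing mixed 0-1 quadratic programs. Discrete Optim. 1 (2004)

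[10] Günlük, O., Jünger, P., Linderoth, J., Lodi, A., Luedtke, J.: Sparse cuts for the positive semidefinite cone. arXiv:2603.09864 (2026)

[11] Benczúr, A.A., Karger, D.R.: Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. STOC (1996)

[12] Batson, J., Spielman, D.A., Srivastava, N.: Twice-Ramanujan sparsifiers. SIAM J. Comput. 41 (2012)

[13] de Carli Silva, M.K., Harvey, N.J.A., Sato, C.M.: Sparse sums of positive semidefinite matrices. ACM Trans. Algorithms 12 (2016)

[14] Andoni, A., Chen, J., Krauthgamer, R., Qin, B., Woodruff, D.P., Zhang, Q.: On sketching quadratic forms. ITCS (2016)

[15] Alon, N., Naor, A.: Approximating the cut-norm via Grothendieck's inequality. SIAM J. Comput. 35 (2006)

[16] Tropp, J.A.: Column subset selection, matrix factorization, and eigenvalue optimization. SODA (2009)

[17] Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM 42 (1995)

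[18] Arora, S., Hazan, E., Kale, S.: The multiplicative weights update method: a meta-algorithm and applications. Theory Comput. 8 (2012)

[19] Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)

[20] Nesterov, Y.: Semidefinite relaxation and nonconvex quadratic optimization. Optim. Methods Softw. 9 (1998)

[21] Blum, M., Luby, M., Rubinfeld, R.: Self-testing/correcting with applications to numerical problems. J. Comput. Syst. Sci. 47 (1993)

[22] Bellare, M., Coppersmith, D., Håstad, J., Kiwi, M., Sudan, M.: Linearity testing in characteristic two. IEEE Trans. Inf. Theory 42 (1996)
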